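# Quadratic programming on graphs with forbidden cycle lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic binary programming on graphs with nonnegative edge penalties (QBPG), which includes MAXIMUM-CUT and MAXIMUM-INDEPENDENT-SET, is polynomial when all long odd cycles are forbidden. We ask which cycle lengths really have to be forbidden. For an eventually periodic set $F$ of forbidden lengths, we show that QBPG is polynomial if $F$ contains a multiple of every odd number, and NP-hard otherwise. We also show that a set of odd lengths of density zero can suffice, and that under the Exponential Time Hypothesis such a set cannot be sparser than $1/\mathrm{polylog}\,n$.

## 1 Introduction

Hsu, Ikura and Nemhauser [10] and Grötschel and Nemhauser [9] solved MAXIMUM-INDEPENDENT-SET and MAXIMUM-CUT in polynomial time on graphs with no odd cycle longer than $2K+1$, for fixed $K$. Kamiński [13] extended both results to QBPG. Panolan and Rai [14] showed that the two problems are fixed-parameter tractable in $K$.

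All these results forbid every odd length from some point on. How many of those lengths are needed? For a set $F$ of positive integers, let $\mathcal G_F$ be the class of graphs with no cycle whose length is in $F$. We prove the following.

- If the largest odd divisor of $m$ divides $r$, then QBPG can be solved in time $2^{m^{O(1)}}$ times a polynomial on graphs with no cycle of length $r$ modulo $m$ (Theorem 8).
- For eventually periodic $F$, QBPG is polynomial on $\mathcal G_F$ if $F$ contains a multiple of every odd number, and NP-hard otherwise (Theorem 9).
- For some $\gamma>0$, QBPG is polynomial on $\mathcal G_F$ for a set $F$ of odd numbers with $O(n/(\log n)^\gamma)$ elements up to $n$. Under the Exponential Time Hypothesis (ETH), no set with $o(n/(\log n\log\log n))$ elements up to $n$ has this property (Theorem 10).

For example, forbidding any one residue modulo a power of two makes QBPG polynomial. So does forbidding the lengths $3$ modulo $6$, whereas the problem stays NP-hard if we forbid all the other odd lengths instead. QBPG is polynomial on graphs whose odd cycles all have prime length, since these avoid $9$ modulo $12$. A graph with at most $K$ distinct odd cycle lengths misses an odd residue modulo a power of two in $(2K,4K]$. Hence QBPG is fixed-parameter tractable in the number of odd cycle lengths. (For the class of [13] itself we do not improve the known running times.)

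The case $r=0$ of Theorem 8 is known, apart from the dependence on $m$: Thomassen [20] proved that these graphs have bounded treewidth. For other residues the treewidth is unbounded. Other known tractable classes have few disjoint odd cycles [5], or non-bipartite blocks of small treewidth [8]. Our classes need have neither property. To see this, take many copies of a large wall in which one inner segment has length 1 and all others have length 4. This graph has no cycle of length 3 modulo 4.

Our algorithm is a dynamic program on what Jaffke, Morelle, Sau and Thilikos [12] call a bipartite tree decomposition; see [2] for a more general width parameter. The new part is the proof that one missing residue yields such a decomposition, of width polynomial in $m$. Its plan, to clean a wall and then string handles along a cycle, comes from Gollin, Hendrey, Kawarabayashi, Kwon and Oum [7]; see also [19]. Adjusting a length by local detours is an idea used by Alon and Krivelevich [1]. A grid theorem for bipartite treewidth, due to Campbell, Gollin, Hendrey and Wiederrecht, is announced in [12]. Together with [20] it may give another route to Theorem 9, but we have not found that theorem stated.

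## 2 QBPG

An instance of QBPG is a finite simple graph $G=(V,E)$ with rational vertex weights $a_v$ and nonnegative rational edge weights $c_{uv}$. The task is to find an optimal solution of

$$\max\ \sum_{v\in V}a_vx_v-\sum_{uv\in E}c_{uv}x_ux_v,\qquad x\in\{0,1\}^V .$$

The weighted versions of MAXIMUM-INDEPENDENT-SET, MAXIMUM-CUT and DIRECTED-MAXIMUM-CUT are special cases. If all weights are 1, the optimum is the independence number $\alpha(G)$.

**Lemma 1** (Lemma 1 in [13]). *QBPG is polynomial on bipartite graphs.*

Hardness comes from the classical subdivision argument of Poljak [15]. For odd $d$, let $G_d$ be obtained from $G$ by replacing every edge with a path of length $d$.

**Lemma 2.** *If $F$ contains no multiple of some odd number $d$, then unweighted MAXIMUM-INDEPENDENT-SET and unweighted MAXIMUM-CUT are NP-hard on $\mathcal G_F$.*

**Proof.** All cycle lengths of $G_d$ are multiples of $d$, so $G_d\in\mathcal G_F$. Subdividing an edge twice adds 1 to the independence number and 2 to the maximum cut. Hence

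$$\alpha(G_d)=\alpha(G)+|E|(d-1)/2, \tag{1}$$

and the maximum cut of $G_d$ exceeds that of $G$ by $|E|(d-1)$. ∎

## 3 Walls

Throughout Sections 3 and 4, $m$ is even, the largest odd divisor of $m$ divides $r$, and $G$ has no cycle of length $r$ modulo $m$. If $g$ is odd, then $\gcd(g,m)$ divides $r$. Therefore

$$\text{for every odd } g \text{ there is } j\in\{1,\dots,m\} \text{ with } jg\equiv r \pmod m. \tag{2}$$

We write $\ell(P)$ for the length of a path or cycle $P$. Disjoint means vertex-disjoint.

For even $k$, take the vertices $(x,y)$ with $1\le x\le 2k$ and $1\le y\le k$. Join $(x,y)$ to $(x+1,y)$, and join it to $(x,y+1)$ when $x+y$ is even. A *$k$-wall* is a subdivision of this graph. The paths replacing the edges are its *segments*, and the cycles replacing the 6-cycles are its *bricks*.

*Row* $y$ is the path with second coordinate $y$, and row 1 is the highest. *Column* $j$ is the zigzag path with $x\in\{2j-1,2j\}$, traversed downwards from its *top* $(2j,1)$. A *subwall* is formed by $k'$ consecutive columns and $k'$ consecutive rows, where $k'$ is even and the first of these rows has odd index.

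Fix a bipartite wall $W$ in $G$. A path of $G$ with both ends in $W$ is *breaking* if its parity differs from that of the paths of $W$ with the same ends. If a breaking path is cut at vertices of $W$, one of the pieces is breaking. An *$A$-path* has two distinct ends in $A$ and no inner vertex in $A$. We use two known results.

**Lemma 3** ([4], with the algorithm of [3]; see also [6]). *Given a set $A\subseteq V(W)$, an integer $h\ge1$ and a subgraph of $G$ containing $A$, one can find in polynomial time either $h$ disjoint breaking $A$-paths in that subgraph, or a set of at most $2h-2$ vertices meeting all such paths.*

This is the theorem on non-zero $A$-paths for the group $\mathbb Z_2$. The edge $uv$ gets the label $1+\chi(u)+\chi(v)$, where $\chi$ is the 2-colouring of $W$ on $A$ and is zero elsewhere.

Given $X\subseteq V(G)$, call a subgraph *heavy* if it contains more than $2|X|/3$ vertices of $X$.

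**Lemma 4** (Theorem 4.2 in [18]). *There is an integer $c_0\ge1$ with the following property. Let $k\ge4$ be even, $\lambda=c_0k^{20}$ and $|X|=3\lambda+6$. Suppose that $G-Y$ has a heavy component whenever $|Y|\le\lambda$. Then in time $2^{k^{O(1)}}|V|^{O(1)}$ one can find a $k$-wall such that, whenever $|Y|<k$, each of its columns that avoids $Y$ lies in the heavy component of $G-Y$.*

In [18] the conclusion is that the tangle of the wall agrees with that of $X$. This means that the heavy component contains a whole row and a whole column, which gives the form above. The walls of [18] differ from ours along the boundary, so we apply the result with $k+2$.

We also use a consequence of Menger's theorem: in a 2-connected non-bipartite graph, any two distinct vertices are joined by paths of both parities.

The next lemma is where the missing residue is used.

**Lemma 5.** *Let $t\ge4m^3$ be even, let $L=m^3+1$, and let $W$ be an $Lt$-wall in $G$.*

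*(a) $W$ has a bipartite $(t-2)$-subwall.*

*(b) If $W$ is bipartite, then there is a set $A$ of $2m^2$ tops of columns of $W$ such that $G$ has no $m^2$ disjoint breaking $A$-paths with all inner vertices outside $W$.*

**Proof.** Divide the rows and the columns into groups of $t$. For $1\le i\le L$, the *tile* $D_i$ is the subwall formed by the $i$th group of rows from the top and the $i$th group of columns from the right. Let $\Delta_i\subseteq\mathbb Z_m$ be the set of all differences $\ell(P')-\ell(P)$, where $P$ and $P'$ are paths in $D_i$ joining the left ends of the same two rows of $D_i$. Note that $0\in\Delta_i$.

Go through the tiles in order, and assign $D_i$ to an element of $\Delta_i$ that has so far received fewer than $m^2$ tiles. At most $m^3$ tiles can be assigned, so there is a first tile $D$ for which this is impossible. Let $\Delta$ be its set of differences, and let $H\le\mathbb Z_m$ be the subgroup generated by $\Delta$. Every $\delta\in\Delta$ has received $m^2$ tiles, all lying above and to the right of $D$.

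Let $D^\circ$ be the part of $D$ formed by its rows $3,\dots,t-1$ and its columns $2,\dots,t-1$.

**Claim 1.** *Every cycle of $D$ that avoids the first row of $D$ has length in $H$. If two multisets of segments of $D^\circ$ have the same vertices of odd degree, then their total lengths are congruent modulo $H$.*

**Proof of Claim.** Let $C$ be such a cycle. We first find three disjoint paths in $D$ from left ends of rows to $C$, each meeting $C$ only in its last vertex. If $C$ meets three rows, we take their initial parts. Otherwise $C$ consists of parts of two rows $y,y+1$ and two vertical segments, at positions $x$ and $x'\ge x+2$. We then take the initial parts of these two rows, together with the path that follows row $y-1$ to $(x+1,y-1)$ and descends to $(x+1,y)$.

The three paths cut $C$ into arcs of lengths $\ell_1,\ell_2,\ell_3$. Any two of the paths can be joined around $C$ in two ways. Hence $\ell_1+\ell_2-\ell_3$, $\ell_2+\ell_3-\ell_1$ and $\ell_3+\ell_1-\ell_2$ belong to $\Delta$. Their sum is $\ell(C)$, which proves the first statement.

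Each segment $e$ of $D^\circ$ is the intersection of two bricks $C_1,C_2$ of $D$ that avoid the first row. Their symmetric difference is a cycle $C_3$, so $2\ell(e)=\ell(C_1)+\ell(C_2)-\ell(C_3)\in H$. Thus multiplicities matter only modulo 2. The second statement follows, because a subgraph with even degrees is an edge-disjoint union of cycles. ∎

The *port* of a column of $D^\circ$ is its first vertex in row 3 of $D$. A *handle* is a path of $G$ that joins two ports and otherwise avoids $D^\circ$. Its *value* is the length, modulo $m$, of the cycle obtained by closing it along row 3.

**Claim 2.** *Any $h$ disjoint handles, with $1\le h\le t-3$, can be joined by paths in $D^\circ$ into one cycle. The length of this cycle is congruent modulo $H$ to the sum of their values.*

**Proof of Claim.** We use rows $3,4,\dots$ of $D$ in turn. On reaching a row we have a family of disjoint paths. Their ends are the first vertices in that row of distinct columns, and otherwise they avoid the part of $D^\circ$ in and below that row.

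If there are at least two paths, then two ends that are consecutive along the row belong to different paths. We join these two ends along the row, and extend all other ends down their columns to the next row. This preserves the description above and reduces the number of paths by one. When one path remains, we close it along the current row.

The segments we have added have odd degree exactly at the ends of the handles. So does the multiset of segments obtained by closing each handle separately along row 3. Now apply Claim 1. ∎

Next we construct handles. In each tile assigned to some $\delta\in\Delta$, fix paths $P,P'$ as in the definition of $\Delta_i$, with $\ell(P')-\ell(P)\equiv\delta$. The ends of the paths $P$ lie in rows $y_1<\dots<y_s$ of $W$, where $s\le2m^3$. Let $j_1<\dots<j_s$ be the last $s$ columns of $D^\circ$. From the end in row $y_i$, follow that row leftwards to column $j_i$, and then follow that column down to its port. Since both sequences increase, these extensions are disjoint. So each $P$ becomes a handle, and these handles are disjoint.

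For each $\delta\in\Delta$, keep $m$ of its $m^2$ handles that have equal value. The resulting family $\mathcal H$ is nonempty, has at most $m^2$ members, and its values sum to zero. In a cycle formed from these handles by Claim 2, replacing a path $P$ with $P'$ adds $\delta$ to the length. These replacements are independent, and $m$ of them are available for each $\delta$. So we can add any element of $H$ to the length.

In particular, Claim 2 applied to $\mathcal H$ gives cycles of all lengths in $H$. Hence $r\notin H$, and by (2) the group $H$ contains no odd residue. By Claim 1, $D$ without its first row is bipartite. This proves (a).

For (b), let $A$ consist of the tops in $W$ of the first $2m^2$ columns of $D^\circ$. These columns lie to the left of $j_1$, because $t-2\ge2m^3+2m^2$. Suppose that there are $m^2$ paths as in (b), and extend their ends down the columns to the ports. We obtain disjoint handles that avoid $\mathcal H$ and all the assigned tiles. Their values are odd, since the paths are breaking. At least $m$ of them have the same value $g$.

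By (2), we can choose $j\le m$ of these with $jg\equiv r$. Apply Claim 2 to them together with $\mathcal H$, which is possible as $m^2+m\le t-3$. The resulting cycle has length in $r+H$. After suitable replacements its length is $r$ modulo $m$, a contradiction. ∎

Lemma 5(b) concerns only paths that stay outside the wall. We now remove this restriction. Put

$$b=4m^3(m^3+1),\qquad p=8m^2+1,\qquad N=pb.$$

Divide an $N$-wall into $p$ disjoint *strips*, each formed by $b$ consecutive columns and the parts of the rows between them. The *root* of a strip is the top of its first column.

**Lemma 6.** *Let $W$ be a bipartite $N$-wall in $G$, and let $R$ be its set of roots. Then $G$ has no $4m^2$ disjoint breaking $R$-paths.*

**Proof.** Suppose that such paths exist, and choose them with as few edges outside the strips as possible. Some strip $S$ has a root that is not an end of any of them.

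We first show that all the paths avoid $S$, by a rerouting argument of the kind used in [6]. Otherwise, walk in $S$ from its root until first meeting one of the paths, say $P$. This walk can be continued along $P$ towards either end, and one of the two resulting $R$-paths is breaking. Use it in place of $P$. The discarded part of $P$ joins two different strips, so it has an edge outside the strips. This contradicts the choice of the paths.

Let $U$ be the part of $W$ formed by its first $2m^2$ rows, and let $W'$ be the $b$-subwall in $S$ directly below $U$. Apply Lemma 5(b) to $W'$ with $t=4m^3$ to obtain a set $A$. By Lemma 3, there is a set $Z$ of at most $2m^2-2$ vertices that meets every breaking $A$-path in $G'=G-(V(W')\setminus A)$.

Each vertex of $Z$ lies on at most one of our paths and in at most one strip. Since $2|Z|<4m^2$, some path $P$ avoids $Z$ and has its ends in strips $S_1,S_2$ that avoid $Z$. Also, two rows of $U$ avoid $Z$, and so do two columns $Q_1,Q_2$ of $W$ through vertices of $A$.

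For $i=1,2$, the first two columns of $S_i$ and the first and last rows of $U$ contain a cycle $O_i$. This cycle passes through the root of $S_i$ and meets every row of $U$. Let $B$ be the block of $U-Z$ containing $O_1$. Because of the two rows avoiding $Z$, the block $B$ contains $O_2$ and meets both $Q_1$ and $Q_2$.

Both ends of $P$ are in $B$. Cutting $P$ at its vertices in $B$ gives a breaking piece $P_0$, and $B\cup P_0$ is 2-connected and non-bipartite. Let $u_i$ be the last vertex of $B$ on $Q_i$. Then $B\cup P_0$ has $u_1$–$u_2$ paths of both parities. Extend them down $Q_1$ and $Q_2$ to $A$. The extensions lie in $S$, so they avoid $P_0$. One of the two resulting paths is a breaking $A$-path in $G'-Z$, a contradiction. ∎

## 4 Finding a bipartite block

We now turn Lemma 6 into a decomposition step. Put $k=(m^3+1)(N+2)$, $\lambda=c_0k^{20}$ and $\kappa=3\lambda+6$. These numbers are polynomial in $m$.

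**Lemma 7.** *Given $X\subseteq V(G)$ with $|X|=\kappa$, one can find in time $2^{m^{O(1)}}|V|^{O(1)}$ a set $Z$ with $|Z|\le\lambda$ and a possibly empty bipartite induced subgraph $B$ of $G-Z$ with the following property. Every component of $G-Z-V(B)$ has at most one neighbour in $B$ and contains at most $2\kappa/3$ vertices of $X$.*

**Proof.** First look for a set $Z$ of at most $\lambda$ vertices such that $G-Z$ has no heavy component. This takes $3^\kappa$ minimum cut computations, by the standard method of guessing how $X$ is split [16]. If such a set exists, we take $B$ empty.

Otherwise Lemma 4 gives a $k$-wall. By Lemma 5(a) it has a bipartite $N$-subwall, which we find by trying all positions. Let $R$ be the set of roots of this subwall. By Lemmas 3 and 6 we find a set $Z$ of at most $8m^2-2$ vertices meeting all breaking $R$-paths. The roots lie on $8m^2+1$ different columns of the $k$-wall. So Lemma 4 shows that

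$$\text{if } |Y|\le1,\text{ then the heavy component of } G-Z-Y \text{ contains a root.} \tag{3}$$

Consider the block–cutvertex tree of the heavy component of $G-Z$. At each cutvertex $v$, exactly one block meets the heavy component of $G-Z-v$. Direct the tree edge to that block away from $v$, and direct the other tree edges at $v$ towards $v$. The tree has a sink, which must be a block $B$. Then no component of $G-Z-V(B)$ is heavy. Since $B$ is a block, each such component has at most one neighbour in $B$.

It remains to show that $B$ is bipartite. Suppose not, so that $B$ is 2-connected. If $|Y|\le1$, the heavy component of $G-Z-Y$ meets $B$, since otherwise it would lie in a component of $G-Z-V(B)$. By (3) it also meets $R$. So Menger's theorem gives two disjoint paths from $B$ to $R$ in $G-Z$, each meeting $B$ only in its first vertex.

These two paths can be joined inside $B$ with either parity. Hence $G-Z$ has a breaking path between two roots, and therefore a breaking $R$-path. This contradicts the choice of $Z$. ∎

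## 5 Solving QBPG

When the variables on $X\cup Z$ are fixed, each component in Lemma 7 depends on at most one free variable of $B$. It can then be absorbed into a vertex weight, as the blocks are in [13].

**Theorem 8.** *Let $m\ge2$ and $r$ be integers such that the largest odd divisor of $m$ divides $r$. On graphs with no cycle of length $r$ modulo $m$, QBPG can be solved in time $2^{m^{O(1)}}$ times a polynomial in the input size. The algorithm needs $m$ but not $r$.*

**Proof.** If $m$ is odd, replace it with $2m$; the hypotheses still hold. They also pass to subgraphs.

We give a recursive procedure. It receives an instance on a graph $G$ and a set $X$ with $|X|<\kappa$. It returns an optimal solution and its value for every assignment of the variables on $X$. Initially $X$ is empty.

If $G$ has at most $\kappa$ vertices, we try all assignments. Otherwise we enlarge $X$ to size $\kappa$, solve the problem for the enlarged set as follows, and maximize over the added variables.

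Apply Lemma 7. For each component $C$ of $G-Z-V(B)$, let $\partial C$ be its set of neighbours in $G$. Let $f_C$ be the sum of the terms of the objective that involve a vertex of $C$. This is an instance of QBPG on $G[C\cup\partial C]$. Solve it recursively with the set $X_C=(X\cap C)\cup\partial C$. This is allowed, because

$$|X_C|\le 2\kappa/3+\lambda+1<\kappa .$$

Now fix an assignment on $X\cup Z$. At most one variable of $X_C$ is still free, and it belongs to $B$. So the maximum of $f_C$ over the variables in $C\setminus X$ is a function of at most one binary variable. Such a function is affine, and the recursive call gives its coefficients.

Substitute these affine functions for the sums $f_C$. Up to a constant, what remains is an instance of QBPG on the bipartite graph $B-X$, with new vertex weights and the old edge weights. We solve it by Lemma 1. There are at most $2^{\kappa+\lambda}$ assignments to consider. Every stored value is a signed sum of input weights, each used at most once, so all numbers have polynomial size.

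Finally we count the calls. Each call that is not solved by enumeration adds a new vertex to $X$. The vertices available for this purpose in its subcalls form the pairwise disjoint sets $C\setminus X$. Hence each vertex of the input is added at most once. There are therefore at most $|V|$ such calls, and each has at most $|V|$ immediate subcalls. ∎

A set $F$ is *eventually periodic* if there are positive integers $m$ and $n_0$ such that, for all $\ell\ge n_0$, we have $\ell\in F$ exactly when $\ell+m\in F$.

**Theorem 9.** *Let $F$ be a fixed eventually periodic set of positive integers. If $F$ contains a multiple of every odd number, then QBPG is polynomial on $\mathcal G_F$. Otherwise even unweighted MAXIMUM-INDEPENDENT-SET and unweighted MAXIMUM-CUT are NP-hard on $\mathcal G_F$.*

**Proof.** The second statement is Lemma 2. For the first, let $q$ be the largest odd divisor of the period $m$. The set $F$ contains a multiple $r$ of the odd number $q(2n_0+1)$. Thus $q$ divides $r$, and $r\ge n_0$.

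Choose $m'=2^am>r$. Every positive integer congruent to $r$ modulo $m'$ is at least $r$, and so lies in $F$. The largest odd divisor of $m'$ is $q$. Hence Theorem 8 applies with $m'$ and $r$. ∎

## 6 Sparse sets of forbidden lengths

Since the exponent in Theorem 8 is polynomial in $m$, the modulus may grow with the graph. This lets us forbid far fewer lengths. Logarithms are to base 2.

**Theorem 10.**

*(a) There are $\gamma>0$ and a set $F$ of odd numbers with $|F\cap[1,n]|=O(n/(\log n)^\gamma)$ such that QBPG is polynomial on $\mathcal G_F$.*

*(b) Assume ETH. If $F$ is any set of positive integers with $|F\cap[1,n]|=o(n/(\log n\log\log n))$, then QBPG is not polynomial on $\mathcal G_F$.*

**Proof.** (a) Choose $\gamma>0$ so that the factor in Theorem 8 is $2^{O(m^{1/\gamma})}$. Let $F$ consist of the integers $\ell\ge3$ such that $\ell+1$ is divisible by a power of two that is at least $(\log\ell)^\gamma$. All these integers are odd. For the elements of $F$ in $(\sqrt n,n]$, the number $\ell+1$ is divisible by the least power of two that is at least $(\frac12\log n)^\gamma$. This gives the bound on $|F\cap[1,n]|$.

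Let $G\in\mathcal G_F$ have $n\ge3$ vertices, and let $m$ be the least power of two that is at least $(\log n)^\gamma$. Then $G$ has no cycle of length $-1$ modulo $m$. As $m^{1/\gamma}=O(\log n)$, Theorem 8 runs in polynomial time.

(b) Suppose that there is a polynomial algorithm, and fix $\varepsilon>0$. Let $G$ be an arbitrary graph with $s$ vertices, where $s$ is large, and put $M=\lfloor2^{\varepsilon s}\rfloor$.

By the standard estimate for integers without small prime factors [17, Chapter III.6], there are $\Omega(M/\log s)$ integers $d\le M$ with no prime factor at most $s$. They are odd. The sets $\{d,2d,\dots,sd\}$ are pairwise disjoint, because $d$ is recovered from any element by removing its prime factors up to $s$. These sets lie in $[1,sM]$, where $F$ has only $o(M/\log s)$ elements. So one of them avoids $F$, and for that $d$ we have $G_d\in\mathcal G_F$.

Run the algorithm on $G_d$ with all weights 1, for every odd $d\le M$, and stop each run at its polynomial time bound. By (1), the value of any solution returned gives a lower bound on $\alpha(G)$. For the $d$ found above this bound is exact. So we compute $\alpha(G)$ in time $(sM)^{O(1)}=2^{O(\varepsilon s)}$, where the constant in the exponent does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary, this contradicts ETH [11]. ∎

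The factorials contain a multiple of every odd number. So part (b) shows that, under ETH, periodicity cannot be dropped from Theorem 9. The constant $\gamma$ given by our proof is very small, and we do not know whether it can be taken arbitrarily close to 1.
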